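\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\osc}{osc}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\LARGE \bf Isoperimetry, Algebraic Connectivity and the Speed of Resilient Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly an undirected network of $N$ nodes reaches consensus when every normal node has at most $F$ Byzantine neighbors and follows the W-MSR trimming rule, in continuous time and with unit weights. No fixed level of $r$-robustness prevents the time from being exponential in $N$. If the algebraic connectivity satisfies $\lambda_2>3F$, however, the convergence rate is at least $(\lambda_2-3F)/2$, and the constant $3$ is optimal. Our main result is a Cheeger inequality for these dynamics. Fix $F$, a degree bound $\Delta$ and a lower bound $h>2F$ on the isoperimetric constant, and let $\Gamma=F\Delta/(2(h-2F)^2)$. The time needed to halve the disagreement is $O(\ln N)$ if $\Gamma<e$, and at most $N^{\beta+o(1)}$ if $\Gamma>e$, where $(1+\beta)^{2+1/\beta}=\Gamma$. The critical value $e$ and the exponent $\beta$ are best possible in the limit $h\to\infty$ with $F$ and $\Gamma$ fixed, even when no node is faulty. Finally, for random $k$-partite networks above the connectivity threshold, we determine the largest tolerable $F$ asymptotically, and the rate to within a factor of about two away from that limit. The guarantees for these networks persist when arbitrary intra-layer edges are added.
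\end{abstract}

\section{Introduction}\label{sec:intro}
A network that runs a consensus protocol should tolerate misbehaving nodes, and it should converge quickly. These two requirements are usually studied with different graph parameters and for different dynamics. Speed is measured by the {\it algebraic connectivity} $\lambda_2$, which is the convergence rate of linear averaging \cite{Olfati}; but a single faulty node can defeat linear averaging. Resilience is obtained from the W-MSR rule, in which each node ignores up to $F$ extreme values on each side of its own. This rule withstands $F$ Byzantine nodes in every neighborhood if the network is {\it $(2F+1)$-robust} \cite{LeBlanc,LeBlancCT}; see also \cite{VTL}. Its speed is well understood on complete graphs \cite{Dolev}. To the best of our knowledge, the convergence proofs for general robust graphs \cite{LeBlanc,VTL,VaidyaMatrix} guarantee only a contraction that is exponentially small in the number of nodes $N$.

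Moradi Shahrivar, Pirani and Sundaram \cite{MPS} bounded both the robustness and the algebraic connectivity of random interdependent networks through one quantity, the {\it isoperimetric constant} $i(G)$. In particular, they showed that $i(G)>2F$ implies $(2F+1)$-robustness. Their work raises a natural question: does expansion make the {\it resilient} dynamics fast, while the network is under attack? We answer this question for the continuous-time W-MSR rule with unit weights on undirected graphs.

We first show that $\lambda_2>3F$ guarantees a convergence rate of at least $(\lambda_2-3F)/2$. This extends the classical condition $N>3F$ for complete graphs, and improves on the spectral condition $\lambda_2>4F$ used in \cite{Saulnier}, which yields convergence through robustness and comes with no comparable rate. We then show that the isoperimetric constant behaves differently than it does for linear averaging, which takes logarithmic time on every bounded-degree expander. For fixed $F$, degree bound $\Delta$ and isoperimetric bound $h>2F$, the resilient dynamics take logarithmic time if $F\Delta<2e(h-2F)^2$, and otherwise take at most polynomial time with an explicit exponent. We construct graphs showing that the constant $2e$ and the exponent are exact in the limit of large $h$. The same construction gives bounded-degree graphs of any prescribed robustness on which the time is exponential.

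Next, we consider random interdependent networks with a fixed number of arbitrary layers. Let $d$ and $\delta$ be the expected and minimum inter-layer degrees. Above the connectivity threshold, we show that the speed is governed by $\min\{\delta-2F,\,d-3F\}$. For fixed $F$, resilient consensus therefore takes logarithmic time as soon as the robustness threshold of \cite{MPS} is crossed.

\section{Graph Definitions and Background}\label{sec:defs}
Let $G=(V,E)$ be a simple undirected graph with $N\ge2$ nodes. Node $v$ has neighbor set $\cN_v$ and degree $d_v$, and the extreme degrees are $d_{min}$ and $d_{max}$. We write $\partial S$ for the set of edges with exactly one endpoint in $S$, and
$$
i(G)=\min_{0<|S|\le N/2}\frac{|\partial S|}{|S|}.
$$
The Laplacian $L$ is the symmetric matrix with $y^TLy=\sum_{uv\in E}(y_u-y_v)^2$, and $\lambda_2=\lambda_2(G)$ is its second smallest eigenvalue. Cheeger's inequality gives $\lambda_2\ge i(G)^2/(2d_{max})$ \cite{Mohar}. A set $S$ is {\it $r$-reachable} if one of its nodes has at least $r$ neighbors outside $S$. The graph is {\it $r$-robust} if any two nonempty sets that are not $r$-reachable intersect \cite{LeBlanc}. We write $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean and spectral norms.

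\subsection{Resilient Consensus Dynamics}
Fix an integer $F\ge0$. The nodes are split into an {\it adversarial} set $\cA$ and a nonempty {\it normal} set $H=V\setminus\cA$. We always assume that $\cA$ is {\it $F$-local}, meaning that each normal node has at most $F$ neighbors in $\cA$.

Given a finite list $a=(a_u)$ of real numbers, delete the $F$ largest positive entries and the $F$ smallest negative entries (all entries of a given sign if there are fewer than $F$). The sum of the remaining entries is
\begin{equation}\label{eqn:trim}
\Sigma_F(a)=\int_0^\infty\Big[\big(\#\{u:a_u>s\}-F\big)_+-\big(\#\{u:a_u<-s\}-F\big)_+\Big]\,ds.
\end{equation}
This function is Lipschitz, odd, positively homogeneous and nondecreasing in each entry. The continuous-time W-MSR dynamics \cite{LeBlancCT} with unit weights are
\begin{equation}\label{eqn:dyn}
\dot x_v=\Sigma_F\big((x_{uv}-x_v)_{u\in\cN_v}\big),\qquad v\in H,
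\end{equation}
where $x_{uv}$ is the value that $u$ sends to $v$. A normal node sends $x_{uv}=x_u$. An adversarial node sends arbitrary values, which may differ between receivers; we say that it {\it echoes} $v$ if it sends $x_{uv}=x_v$. A {\it trajectory} is a locally absolutely continuous function $x:[0,\infty)\to\mathbb{R}^H$ that satisfies \eqref{eqn:dyn} at almost every time, for some adversarial values. Differential inequalities below are also meant almost everywhere. The disagreement is measured by $\osc x=\max_{v\in H}x_v-\min_{v\in H}x_v$.

\begin{definition}
The {\it resilient algebraic connectivity} $\rho_F(G)$ is the supremum of all $\rho\ge0$ for which there is a constant $C$ with $\osc x(t)\le Ce^{-\rho t}\osc x(0)$ for all $F$-local sets, trajectories and times. The {\it halving time} $T_F(G)$ is the infimum of all $T$ such that $\osc x(T)\le\frac12\osc x(0)$ for all $F$-local sets and trajectories.
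\end{definition}

For $F=0$ the dynamics on a connected graph are $\dot x=-Lx$, and $\rho_0(G)=\lambda_2(G)$. For $F\ge1$ we will compare \eqref{eqn:dyn} with the following linear systems.

\begin{definition}
A {\it pruned Laplacian} is a matrix $M$, indexed by $H$, of the form
$$
(Mx)_v=\sum_{u\in(\cN_v\cap H)\setminus D_v}(x_v-x_u),\qquad D_v\subseteq\cN_v\cap H,\quad |D_v|\le F.
$$
We say that $v$ {\it prunes} its edges to $D_v$ and {\it keeps} its other edges to $H$.
\end{definition}

\begin{lem}\label{lem:pruned}
For every $x\in\mathbb{R}^H$ there are pruned Laplacians $M^+$ and $M^-$, depending only on the ordering of the entries of $x$, such that the right-hand side of \eqref{eqn:dyn} is at most $-(M^+x)_v$ and at least $-(M^-x)_v$ for all $v\in H$ and all adversarial values.
\end{lem}

\begin{IEEEproof}
Let $D_v$ consist of the $F$ normal neighbors with the smallest values below $x_v$, or all such neighbors if there are fewer than $F$. Put $a_u=x_{uv}-x_v$ and $R=(\cN_v\cap H)\setminus D_v$. Since $v$ has at most $F$ adversarial neighbors, the first term in the integrand of \eqref{eqn:trim} is at most $\#\{u\in R:a_u>s\}$. The subtracted term is at least $(\#\{u\in\cN_v\cap H:a_u<-s\}-F)_+=\#\{u\in R:a_u<-s\}$. Thus $\Sigma_F(a)\le\sum_{u\in R}a_u$, which defines $M^+$. The lower bound is symmetric.
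\end{IEEEproof}

In particular, $\osc x(t)$ never increases, and so $\rho_F(G)\ge(\ln2)/T_F(G)$. The minimum degree gives a simple upper bound on the rate.

\begin{lem}\label{lem:degree}
If $F\ge1$ and $G$ is not complete, then $\rho_F(G)\le(d_{min}-2F)_+$.
\end{lem}

\begin{IEEEproof}
Let $v$ have minimum degree, and let $\min\{F,d_{min}\}$ of its neighbors be adversarial and echo every receiver. Start $v$ at $1$ and the other normal nodes at $0$; there is at least one of these, since $v$ has a non-neighbor. They discard the value of $v$ and stay at $0$, while $\dot x_v=-(d_{min}-2F)_+x_v$.
\end{IEEEproof}

\section{Algebraic Connectivity and Resilient Consensus}\label{sec:spectral}
Spectral conditions for other aggregation rules have been studied in decentralized learning \cite{He,Gaucher}. The closest work is that of Gaucher et al. \cite{Gaucher}, who state their conditions in terms of the subgraph $G[H]$ of normal nodes. They prove a contraction of the variance for a clipping rule when $\lambda_2(G[H])>4F$, and show that no algorithm can give their guarantee on all graphs with $\lambda_2(G[H])\ge 2F$. We also work with the variance. In this section and in Section~\ref{sec:random}, $y\in\mathbb{R}^V$ is equal to $x_v-\bar x$ for $v\in H$, where $\bar x$ is the mean of the normal values, and is zero on $\cA$. Since $\frac12(\osc x)^2\le\|y\|^2\le\frac N4(\osc x)^2$, for $\kappa>0$ we have
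\begin{equation}\label{eqn:var_to_rate}
\tfrac{d}{dt}\|y\|^2\le-\kappa\|y\|^2\ \text{ on all trajectories}\quad\Longrightarrow\quad\rho_F(G)\ge\frac\kappa2,\quad T_F(G)\le\frac{\ln(2N)}{\kappa}.
\end{equation}

\begin{thm}\label{thm:spectral}
If $\lambda_2>3F$, then
$$
\rho_F(G)\ge\frac{\lambda_2-3F}{2}\qquad\text{and}\qquad T_F(G)\le\frac{\ln(2N)}{\lambda_2-3F}.
$$
Furthermore, the discrete-time rule $x_v(t+1)=x_v(t)+\eta\,\Sigma_F\big((x_{uv}(t)-x_v(t))_{u\in\cN_v}\big)$ with $0<\eta\le1/(2d_{max})$ satisfies $\|y(t+1)\|^2\le(1-\eta(\lambda_2-3F))\|y(t)\|^2$.
\end{thm}

The theorem follows from the next lemma, which we state for subgraphs so that it can be applied later to interdependent networks.

\begin{lem}\label{lem:variance}
Let $G'$ be a spanning subgraph of $G$ with Laplacian $L'$. At almost every time on a trajectory of \eqref{eqn:dyn} on $G$, there is a subgraph $K\subseteq G'$ of maximum degree at most $F$ such that
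$$
\tfrac{d}{dt}\|y\|^2\le-y^TL'y+2F\|y\|^2+2\sum_{uv\in K}|y_uy_v|.
$$
\end{lem}

\begin{IEEEproof}
Form a pruned Laplacian $M$ by taking row $v$ from $M^+$ if $y_v\ge0$, and from $M^-$ otherwise. Since $\sum_vy_v=0$, Lemma~\ref{lem:pruned} gives
$$
\tfrac{d}{dt}\|y\|^2=2\sum_{v\in H}y_v\dot x_v\le\sum_{v\in H}\ \sum_{u:\,v\text{ keeps }uv}2y_v(y_u-y_v).
$$
The contribution of an edge $uv$ to the last sum is
\begin{equation}\label{eqn:cases}
\begin{array}{ll}
-2(y_u-y_v)^2&\text{if both endpoints keep it,}\\
y_v^2-y_u^2-(y_u-y_v)^2&\text{if $u$ keeps it and $v$ prunes it,}\\
0=y_u^2+y_v^2-2y_uy_v-(y_u-y_v)^2\quad&\text{if both endpoints prune it,}\\
0=y_v^2-(y_u-y_v)^2&\text{if $v\in H$ and $u\in\cA$.}
\end{array}
\end{equation}
Charge $y_v^2$ to $v$ for each edge that it prunes and each of its edges to $\cA$. The total charge is at most $2F\|y\|^2$. An edge outside $G'$ contributes at most its charges. An edge of $G'$ contributes at most its charges minus $(y_u-y_v)^2$, plus $2|y_uy_v|$ if both endpoints prune it. Let $K$ consist of the edges of $G'$ that both endpoints prune.
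\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:spectral}]
Take $G'=G$ in Lemma~\ref{lem:variance}. We have $y^TLy\ge\lambda_2\|y\|^2$ and $2\sum_{uv\in K}|y_uy_v|\le F\|y\|^2$, so \eqref{eqn:var_to_rate} applies with $\kappa=\lambda_2-3F$.

In discrete time, write $y=y(t)$. By Lemma~\ref{lem:pruned}, we can choose each row of $M$ from $M^+$ or $M^-$ so that $|x_v(t+1)-\bar x(t)|\le|y_v-\eta(My)_v|$. Hence $\|y(t+1)\|^2-\|y\|^2\le\eta\sum_{v\in H}\big(-2y_v(My)_v+\eta(My)_v^2\big)$. By the Cauchy-Schwarz inequality, $\eta(My)_v^2$ is at most $\frac12\sum_u(y_u-y_v)^2$, summed over the edges that $v$ keeps. We add these terms to \eqref{eqn:cases} and use $\frac12(y_u-y_v)^2\le y_u^2+y_v^2$. Each edge within $H$ then contributes at most $-(y_u-y_v)^2$, plus $2y_w^2$ for each endpoint $w$ that prunes it. Including the edges to $\cA$, the total is at most $-y^TLy+3F\|y\|^2$.
\end{IEEEproof}

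\begin{remark}
The constant $3$ is optimal. The complete graph on $3F$ nodes has $\lambda_2=3F$, and two groups of $F$ normal nodes never move if the remaining $F$ nodes echo them. Omitting the last line of \eqref{eqn:cases} from the proof shows that $\|y\|^2$ also decays at rate $\lambda_2(G[H])-2F$, which is positive down to the limit identified in \cite{Gaucher}.
\end{remark}

\section{A Cheeger Inequality for Resilient Consensus}\label{sec:cheeger}
The condition $i(G)>2F$ guarantees convergence \cite{MPS,LeBlancCT}. It cannot be weakened: a large clique with one extra node of degree $2F$ has $i(G)=2F$ and, by Lemma~\ref{lem:degree}, $\rho_F(G)=0$. When $i(G)>2F$, the algebraic connectivity may still be far below $3F$, so Theorem~\ref{thm:spectral} need not apply. To describe the speed in this case, let $\beta(\Gamma)=0$ for $\Gamma\le e$, and for $\Gamma>e$ let $\beta(\Gamma)$ be the positive solution of
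\begin{equation}\label{eqn:beta}
(1+\beta)^{2+1/\beta}=\Gamma.
\end{equation}
The left-hand side increases from $e$ to $\infty$. For example, $\beta(8)=1$, and $\beta(\Gamma)\sim\sqrt\Gamma$ as $\Gamma\to\infty$. The following theorem is our main result.

\begin{thm}\label{thm:cheeger}
Fix $F\ge1$, $\Delta$ and $h>2F$, and let
$$
\Gamma=\frac{F\Delta}{2(h-2F)^2}.
$$
As $N\to\infty$, uniformly over all $N$-node graphs with $d_{max}\le\Delta$ and $i(G)\ge h$,
$$
T_F(G)=O(\ln N)\ \text{ if }\Gamma<e,\qquad\qquad T_F(G)\le N^{\beta(\Gamma)+o(1)}\ \text{ if }\Gamma\ge e.
$$
\end{thm}

As in \cite{VaidyaMatrix}, we pass from the nonlinear dynamics to a time-varying Markov chain. We use two chains, one for each inequality in Lemma~\ref{lem:pruned}, so that each node prunes $F$ edges rather than $2F$. Given pruned Laplacians $M(s)$ that depend measurably on $s$, a {\it pruned walk} is a solution of $\dot\mu=-\mu M(s)$ in which the row vector $\mu(0)$ is a unit mass at a normal node. Mass flows from $u$ to $v$ at rate $\mu_u$ whenever $u$ keeps the edge $uv$, so $\mu(s)$ is a probability vector on $H$. The next lemma shows that no pruning schedule can stop this mass from spreading.

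\begin{lem}\label{lem:spread}
Fix $F,\Delta,h$ as in Theorem~\ref{thm:cheeger}. Let $\beta'=0$ if $\Gamma<e$, and fix any $\beta'>\beta(\Gamma)$ otherwise. There are constants $c,C>0$ and, for each large $N$, a time $T\le C\ln N$ with the following property. On any $N$-node graph with $d_{max}\le\Delta$ and $i(G)\ge h$, and for any $F$-local set, every pruned walk has $\mu_v(T)\ge cN^{-1-\beta'}$ at no fewer than $(\frac12+c)N$ nodes $v$.
\end{lem}

The proof is in Appendix~\ref{app:spread}. The constant $e$ can be understood through the entropy of $\mu$. An edge pruned by its heavier endpoint $u$ lowers the entropy at a rate of at most $\mu_v\ln(\mu_u/\mu_v)\le\mu_u/e$, for a total of at most $F/e$. While $\mu$ is concentrated on a small set, Cheeger's argument shows that the other edges raise the entropy at a rate of at least $2(h-2F)^2/\Delta=F/\Gamma$. To treat every $\Gamma$, the proof replaces entropy by a bounded concave potential, which counts the nodes whose mass exceeds an exponentially decreasing threshold.

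\begin{IEEEproof}[Proof of Theorem \ref{thm:cheeger}]
Consider a trajectory $x$, and let $M^\pm(t)$ be the matrices that Lemma~\ref{lem:pruned} assigns to $x(t)$. Take $\beta'$ and $T$ as in Lemma~\ref{lem:spread}. For $u,v\in H$, let $\mu^+$ be the pruned walk from $u$ driven by $M^+(T-s)$, and let $\mu^-$ be the pruned walk from $v$ driven by $M^-(T-s)$. Then
$$
\tfrac{d}{ds}\big[\mu^+(s)\,x(T-s)\big]=-\mu^+(s)\big[M^+(T-s)\,x(T-s)+\dot x(T-s)\big]\ge0,
$$
so $x_u(T)\le\mu^+(T)x(0)$. Similarly, $x_v(T)\ge\mu^-(T)x(0)$. By Lemma~\ref{lem:spread}, there are at least $2cN$ nodes at which both $\mu^+(T)$ and $\mu^-(T)$ are at least $cN^{-1-\beta'}$. Canceling this common mass gives
$$
\osc x(T)\le\big(1-2c^2N^{-\beta'}\big)\osc x(0).
$$
Iterating, we obtain $T_F(G)=O(N^{\beta'}\ln N)$, which proves both claims.
\end{IEEEproof}

\subsection{Networks on Which Resilient Consensus is Slow}
We now show that the exponent in Theorem~\ref{thm:cheeger} is exact for large $h$, and that robustness alone gives no polynomial bound. Neither example uses an adversary; trimming by itself causes the delay. A loosely related effect is known for random walks, where a controller with a small influence on each step can change stationary probabilities by polynomial factors \cite{Azar}.

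\begin{thm}\label{thm:lower}
Fix $F\ge1$.
\begin{enumerate}
\item Fix $\Gamma>e$ and $0<\beta'<\beta(\Gamma)$. For every sufficiently large integer $h$, there are arbitrarily large graphs with $i(G)\ge h$, $d_{max}\le2\Gamma(h-2F)^2/F$ and $\rho_F(G)\le N^{-\beta'}$.
\item For every $r\ge1$ there are constants $\Delta$ and $c>0$, and arbitrarily large $r$-robust graphs with $d_{max}\le\Delta$ and $\rho_F(G)\le e^{-cN}$.
\end{enumerate}
Thus $T_F(G)\ge N^{\beta'}\ln2$ and $T_F(G)\ge e^{cN}\ln2$, respectively. In both cases the slow trajectory has $\cA=\emptyset$.
\end{thm}

The graphs consist of a sequence of levels whose sizes grow just fast enough to give $i(G)\ge h$, with values that decrease from level to level. Nodes send $F$ long edges to a distant later level and discard the values received over them. The far endpoints receive more than $F$ long edges each and cannot discard them all. The long edges therefore pull in one direction only. The next lemma, proved in Appendix~\ref{app:funnel}, makes this precise.

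\begin{lem}\label{lem:funnel}
Fix integers $F\ge1$, $h\ge0$, $b\ge1$, $\ell\ge2$ and $a\ge12(h+F+1)$, and a real number $\Lambda>1$. Let $\gamma=1+\frac ha+\frac1{a^2}$ and $\zeta=\frac{a-F-1}{a+h}\Lambda^{1/b}$, and suppose that
\begin{equation}\label{eqn:funnel}
(a+h)(\Lambda-1)\le\big(bF\gamma^{-\ell-b}-F-1\big)\sum_{j=1}^{\ell}\zeta^{-j}.
\end{equation}
Then there is a constant $C$ such that, for every large integer $m$, there is an $\lfloor a/4\rfloor$-robust graph with $i(G)\ge h$, $d_{max}\le2a+h+(b+1)F$ and $m\le N\le C\gamma^m$. If $h=0$, then $N\le Cm$. This graph has a trajectory with $\cA=\emptyset$ and $\osc x(t)\ge\exp(-C\zeta^{-m}t)\osc x(0)>0$ for all $t$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
For the first part, choose $B\in(\beta',\beta(\Gamma))$ and $\Gamma_1$ with $(1+B)^{2+1/B}<\Gamma_1<\Gamma$. Let $\tau=\frac1B\ln(1+B)$, and set
$$
a=\lfloor\Gamma_1h^2/F\rfloor,\qquad b=\lceil\sqrt h\,\rceil,\qquad\ell=\lceil\tau a/h\rceil,\qquad\Lambda=e^{(1+B)bh/a}.
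$$
As $h\to\infty$, we have $bh/a\to0$, $\ln\gamma\sim h/a$ and $\ln\zeta\sim Bh/a$. The left-hand side of \eqref{eqn:funnel} is asymptotic to $(1+B)bh$, and the right-hand side is asymptotic to
$$
bFe^{-\tau}\cdot\frac{1-e^{-B\tau}}{Bh/a}\ \sim\ \Gamma_1(1+B)^{-1-1/B}\,bh.
$$
Hence for large $h$ the condition \eqref{eqn:funnel} holds, the degree bound is met, and $\ln\zeta>\beta'\ln\gamma$. Fix such an $h$. For large $m$, Lemma~\ref{lem:funnel} gives $\rho_F(G)\le C\zeta^{-m}\le N^{-\beta'}$.

For the second part, take $h=0$, $b=4$ and $\ell=7$, and choose $\Lambda$ so that $\zeta=1+1/a$. As $a\to\infty$, the left-hand side of \eqref{eqn:funnel} tends to $4(F+2)\le12F$ and the right-hand side tends to $7(3F-1)\ge14F$. Fix a sufficiently large $a\ge4r$. Then $\rho_F(G)\le C(1+1/a)^{-m}$ with $N\le Cm$, as required.
\end{IEEEproof}

\section{Resilient Consensus in Random Interdependent Networks}\label{sec:random}
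We use the model of \cite{MPS}. There are $k\ge2$ layers of $n$ nodes each, where $k$ is fixed and $N=kn$. Each pair of nodes in different layers is joined independently with probability $p=p(n)$, forming a random $k$-partite graph $G_p$. The network $G$ consists of $G_p$ together with arbitrary edges inside the layers, which we allow to depend on $G_p$. Let $d=(k-1)np$ be the expected degree of $G_p$, and let $\delta$ be its minimum degree. An event holds {\it asymptotically almost surely} (a.a.s.) if its probability tends to $1$ as $n\to\infty$.

Since $\lambda_2(G_p)\le\frac N{N-1}\delta$, Theorem~\ref{thm:spectral} requires $\delta$ to be about $3F$. The following result shows that $2F$ suffices for the minimum degree, and that only the typical degree must exceed $3F$.

\begin{thm}\label{thm:random}
Suppose that $d\ge\ln n$, and fix $\epsilon\in(0,\frac1{10}]$. Then a.a.s. the following hold for all $F\ge1$ simultaneously.
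\begin{enumerate}
\item If $\kappa=\min\{(1-\epsilon)\delta-2F,\ (1-\epsilon)d-3F\}$ is positive, then $\rho_F(G)\ge\kappa/2$ and $T_F(G)\le\ln(2N)/\kappa$ for every choice of the layers.
\item For empty layers, $\rho_F(G_p)\le\big(\min\{\delta-2F,\ (1+\epsilon)d-3F\}\big)_+$.
\end{enumerate}
\end{thm}

We need two structural properties of $G_p$, both proved in Appendix~\ref{app:random}. Here $L_p$ is the Laplacian of $G_p$.

\begin{lem}\label{lem:quad}
Suppose that $d\ge\ln n$, and fix $\epsilon\in(0,\frac1{10}]$. Then a.a.s. either $\delta=0$, or
$$
y^TL_py-2\sum_{uv\in K}|y_uy_v|\ge\min\{(1-\epsilon)\delta,\ (1-\epsilon)d-F\}\,\|y\|^2
$$
for all $F$, all $K\subseteq G_p$ of maximum degree at most $F$, and all $y\in\mathbb{R}^V$ with $\sum_vy_v=0$.
\end{lem}

\begin{lem}\label{lem:split}
Suppose that $d\ge\ln n$, and fix $\xi>0$. Then a.a.s., for every $F\le0.6d$, there is a partition $V=\cA\cup S^+\cup S^-\cup X$ such that $\cA$ is $F$-local in $G_p$, the sets $S^\pm$ are nonempty, and every node of $S^\pm$ has at least $F-\xi d$ neighbors in $\cA$, at most $\xi d$ neighbors in $X$, and between $\frac{d-F}2-\xi d$ and $\frac{d-F}2+\xi d$ neighbors in $S^\mp$.
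\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:random}]
The first part follows from Lemma~\ref{lem:variance} with $G'=G_p$, Lemma~\ref{lem:quad} and \eqref{eqn:var_to_rate}.

For the second part, Lemma~\ref{lem:degree} gives $\rho_F(G_p)\le(\delta-2F)_+$. By the Chernoff bound, $\delta\le(1+\epsilon/3)d$ a.a.s. This proves the claim if $F\le2\epsilon d/3$ or $F\ge\delta/2$, so assume that $2\epsilon d/3<F\le0.6d$. Take the partition in Lemma~\ref{lem:split} with $\xi=\epsilon/20$, and let $\rho=((1+\epsilon)d-3F)_+$. We claim that the adversary can hold all nodes of $S^\pm$ at the value $\pm\theta$, where $\theta=e^{-\rho t}$. The nodes of $X$ follow \eqref{eqn:dyn} with these inputs, while the adversarial nodes echo them.

Consider $v\in S^+$; the other case is symmetric. It has at most $\xi d\le F$ neighbors in $X$, so the following two consequences of \eqref{eqn:trim} hold whatever their values are. If the adversarial neighbors echo $v$, the right-hand side of \eqref{eqn:dyn} is at least
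$$
-2\theta\Big(\frac{d-F}2+2\xi d-F\Big)_+=-\theta\,(d-3F+4\xi d)_+\ge-\rho\theta.
$$
If they all send $-\theta$, it is at most
$$
-2\theta\Big(\frac{d-F}2-2\xi d\Big)_+=-\theta\,(d-F-4\xi d)_+\le-\rho\theta,
$$
where we used $2F\ge(\epsilon+4\xi)d$. By continuity, some intermediate message gives exactly $\dot x_v=-\rho\theta$. Hence $\osc x(t)\ge2e^{-\rho t}$ for all $t$, and $\rho_F(G_p)\le\rho$.
\end{IEEEproof}

Thus the largest $F$ with $\rho_F(G_p)>0$ is $(1+o(1))\min\{\delta/2,\,d/3\}+O(1)$ whenever $G_p$ is connected. For fixed $F$, it was shown in \cite[Theorem 1]{MPS} that $\frac{\ln n+2F\ln\ln n}{(k-1)n}$ is the threshold both for $\delta\ge2F+1$ and for $(2F+1)$-robustness of $G_p$; the Erd\H{o}s-R\'enyi analogue is in \cite{ZFS}. Taking $\epsilon=\frac1{10(2F+1)}$ in Theorem~\ref{thm:random}, and using Lemma~\ref{lem:degree}, we find that it is also the threshold for fast convergence.

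\begin{corollary}
Fix $F\ge1$ and let $(k-1)np=\ln n+2F\ln\ln n+c_n$. If $c_n\to\infty$, then a.a.s. $\rho_F(G)\ge\frac13$ and $T_F(G)\le2\ln n$ for every choice of the layers. If $c_n\to-\infty$, then a.a.s. $\rho_F(G_p)=0$.
\end{corollary}

\section{Summary and Future Work}\label{sec:conc}
Robustness, the isoperimetric constant and the algebraic connectivity can each certify that the W-MSR dynamics converge, but they give very different guarantees on the time required. On bounded-degree graphs, robustness allows exponential time, $i(G)>2F$ guarantees polynomial time, and $\lambda_2>3F$ guarantees logarithmic time. The worst-case polynomial exponent is given by \eqref{eqn:beta} in the limit of large expansion. Random interdependent networks are in the logarithmic regime from the robustness threshold onward.

We have not determined the exact exponent when $h$ is comparable to $2F$, and the constants in Theorem~\ref{thm:cheeger} grow rapidly with $\Delta$. The two bounds in Theorem~\ref{thm:random} differ by a factor of about two. Only Theorem~\ref{thm:spectral} has been proved here in discrete time, and it would be useful to extend the other results to that setting and to degree-dependent weights.

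\appendices
\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}
Tracking concave functionals of a distribution to bound mixing by expansion is in the spirit of \cite{LS}. Step 2 below uses the Cauchy-Schwarz argument behind the Stroock-Varopoulos inequality (see \cite{DSC}) and the usual proof of Cheeger's inequality \cite{Mohar}.

\begin{IEEEproof}
Let $g=h-2F$. Constants may depend on $F$, $\Delta$, $h$ and a parameter $\epsilon\in(0,1)$ chosen in Step 3, but not on $N$.

{\it Step 1: The potential.} For $w\ge0$ define
$$
\psi(w)=w(1+w^\epsilon)^{-1/\epsilon},\qquad\Theta(w)=\int_0^w\sqrt{-\psi''(t)}\,dt.
$$
Write $z=\psi(w)$ and $q=1-z^\epsilon=1/(1+w^\epsilon)\in(0,1]$. Differentiation gives
$$
w\psi'(w)=qz,\qquad w^2\psi''(w)=-(1+\epsilon)q(1-q)z.
$$
Thus $\psi$ is increasing, concave and continuously differentiable on $[0,\infty)$, with $\psi(w)\le\min\{1,w\}$. A change of variables gives
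$$
\Theta(w)=\sqrt{1+\epsilon}\;z^{(1+\epsilon)/2}\int_0^1t^{(\epsilon-1)/2}\big(1-(1-q)t^\epsilon\big)^{-1/2}\,dt.
$$
The weight $t^{(\epsilon-1)/2}$ has total mass $\frac2{1+\epsilon}$, and the mean of $t^\epsilon$ under this weight is $\frac{1+\epsilon}{1+3\epsilon}$. Since $(1+\epsilon)^2\le1+3\epsilon$, we have $1-(1-q)\frac{1+\epsilon}{1+3\epsilon}\le\frac{q+2\epsilon}{1+\epsilon}$. Jensen's inequality now bounds the integral from below, and its finite value at $q=0$ bounds it from above. This gives
\begin{equation}\label{eqn:Theta}
\frac{4(1-q)z}{q+2\epsilon}\le\Theta(w)^2\le C_1z^{1+\epsilon}.
\end{equation}

Next, let $\omega(q)=q^{1/(1-q)}$, with $\omega(1)=1/e$. We claim that
\begin{equation}\label{eqn:loss}
w'\big(\psi'(w')-\psi'(w)\big)\le(1-q)\big(\omega(q)+\epsilon\big)z\qquad\text{for }0\le w'<w.
\end{equation}
Put $t=w'/w$ and $r=\psi(w')/\psi(w)$. The derivative $d\ln\psi/d\ln w=q$ is decreasing in $w$, so $r\le t^q$. The left-hand side of \eqref{eqn:loss} equals
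$$
rz(1-r^\epsilon z^\epsilon)-tqz=z\big[q(r-t)+(1-q)\,r(1-r^\epsilon)\big].
$$
The claim follows from $\max_{0\le t\le1}q(t^q-t)=(1-q)\omega(q)$ and $r(1-r^\epsilon)\le\epsilon r\ln(1/r)\le\epsilon$.

We also need that $\omega$ is increasing and concave. Write $\omega=e^{-X}$, where $1/X=(1-q)/\ln(1/q)$ is the logarithmic mean of $q$ and $1$. This mean increases with $q$ and lies between $\sqrt q$ and $(1+q)/2$. Hence $\omega$ is increasing, and differentiating twice gives
$$
q(1-q)^2\,\frac{\omega''(q)}{\omega(q)}=3-2(1+q)X+qX^2\le3-4+1=0.
$$

{\it Step 2: The derivative of the potential.} For a constant $\nu>0$ chosen in Step 3, let $w_v=e^{\nu s}\mu_v(s)$ on $H$ and $w_v=0$ on $\cA$. Define $z_v$, $q_v$ and $\Theta_v$ from $w_v$ as above, and let $\Psi=\sum_vz_v$. Then
$$
\dot\Psi=\nu\sum_vq_vz_v+\sum_{(u,v):\,u\text{ keeps }uv}w_u\big(\psi'(w_v)-\psi'(w_u)\big).
$$
Edges with $w_u=w_v$ contribute nothing. Consider an edge within $H$ with $w_u>w_v$, and call it {\it good} if $u$ keeps it. Whether or not $v$ keeps it, a good edge contributes at least
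$$
(w_u-w_v)\big(\psi'(w_v)-\psi'(w_u)\big)\ge(\Theta_u-\Theta_v)^2,
$$
by the Cauchy-Schwarz inequality. If $u$ prunes the edge, then by \eqref{eqn:loss} it contributes at least $-(1-q_u)(\omega(q_u)+\epsilon)z_u$. There are at most $F$ such edges for each $u$.

Let $\vartheta$ be a median of $(\Theta_v)_{v\in V}$, and let $f_v=(\Theta_v-\vartheta)_+$. For $t\ge0$, the set $S=\{v:f_v^2>t\}$ lies in $H$ and has at most $N/2$ nodes. It has at least $h|S|$ boundary edges. At most $F|S|$ of these lead to $\cA$, and at most $F|S|$ are pruned by their endpoint in $S$. So at least $g|S|$ of them are good. Integrating over $t$ gives
$$
g\|f\|^2\le\sum_{uv\text{ good}}|f_u^2-f_v^2|\le\Big(\sum_{uv\text{ good}}(f_u-f_v)^2\Big)^{1/2}\big(2\Delta\|f\|^2\big)^{1/2}.
$$
The good edges therefore contribute at least $\frac{g^2}{2\Delta}\|f\|^2=\frac F{4\Gamma}\|f\|^2$ in total. Since $\Theta_v\le f_v+\vartheta$, we have $f_v^2\ge(1-\epsilon)\Theta_v^2-\vartheta^2/\epsilon$. At least $N/2$ nodes have $\Theta_v\ge\vartheta$, and one of them has $z_v\le2\Psi/N$, so \eqref{eqn:Theta} gives $\vartheta^2\le C_1(2\Psi/N)^{1+\epsilon}$. Combining these estimates with the lower bound in \eqref{eqn:Theta}, we obtain
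\begin{equation}\label{eqn:Psi}
\dot\Psi\ge\sum_vz_v\big[\nu q_v+F(1-q_v)J(q_v)\big]-C_2\Psi\,(\Psi/N)^\epsilon,
\end{equation}
where
$$
J(q)=\frac{1-\epsilon}{\Gamma(q+2\epsilon)}-\omega(q)-\epsilon.
$$
By Step 1, $J$ is convex and strictly decreasing on $(0,1]$.

{\it Step 3: Choice of parameters.} We choose $\epsilon$, $\nu>0$ and $q_0\in(0,1]$ such that $1/q_0\le1+\beta'$ and
\begin{equation}\label{eqn:tangent}
\nu q+F(1-q)J(q)\ge\nu q_0\qquad\text{for all }q\in(0,1].
\end{equation}
If $\Gamma<e$, take $\epsilon$ so small that $J(1)>0$. Then \eqref{eqn:tangent} holds with $\nu=FJ(1)$ and $q_0=1$.

If $\Gamma\ge e$, then $J(1)<0$, and for small $\epsilon$ the function $J$ has a root $q_0\in(0,1)$. As $\epsilon\to0$, this root tends to the solution of $q\,\omega(q)=1/\Gamma$, which is $q=1/(1+\beta(\Gamma))$ by \eqref{eqn:beta}. Fix $\epsilon$ so that $1/q_0\le1+\beta'$, and let $\nu=F(1-q_0)|J'(q_0)|$. By convexity, $J(q)\ge|J'(q_0)|(q_0-q)$. Since $(1-q)(q_0-q)\ge(1-q_0)(q_0-q)$, we get $F(1-q)J(q)\ge\nu(q_0-q)$, which is \eqref{eqn:tangent}.

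Let $R=\nu q_0$ and $Y=(\Psi/N)^{-\epsilon}$. From \eqref{eqn:Psi} and \eqref{eqn:tangent}, $\dot Y\le-\epsilon RY+\epsilon C_2$. Also $Y(0)=\psi(1)^{-\epsilon}N^\epsilon=2N^\epsilon$. At time $s_0=(\ln N)/R$ we therefore have $Y\le2+C_2/R$, so $\Psi\ge2c_1N$ for a constant $c_1>0$. As $z_v\le\min\{1,w_v\}$, at least $c_1N$ nodes have $w_v\ge c_1$. These nodes satisfy
$$
\mu_v(s_0)\ge c_1e^{-\nu s_0}=c_1N^{-1/q_0}\ge c_1N^{-1-\beta'}.
$$

{\it Step 4: From a constant fraction to a majority.} Suppose that $\mu(s)\ge\pi$ on a set $S\subseteq H$ with $|S|\le N/2$. Mass leaves a node at relative rate at most $\Delta$, so $\mu_u(s+t)\ge e^{-\Delta t}\pi$ for $u\in S$. For $v\in H\setminus S$, let $t_v$ be the amount of time in $[s,s+1]$ during which some node of $S$ keeps an edge to $v$. Then $\mu_v(s+1)\ge e^{-\Delta}\pi t_v$. At each moment, the nodes of $S$ keep at least $g|S|$ boundary edges, so $\sum_vt_v\ge g|S|/\Delta$. At most $\Delta|S|$ nodes have $t_v>0$, and so at least $g|S|/(2\Delta)$ nodes have $t_v\ge g/(2\Delta^2)$.

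Thus one unit of time enlarges the set by a factor of at least $1+g/(2\Delta)$ and reduces the lower bound $\pi$ by a constant factor. Start from the set found in Step 3, and pass to a subset of size $\lfloor N/2\rfloor$ whenever necessary. After a fixed number of repetitions, the set has at least $(1+\frac g{2\Delta})\lfloor N/2\rfloor$ nodes. This proves the lemma with $T=s_0+O(1)$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:funnel}}\label{app:funnel}
\begin{IEEEproof}
To {\it $t$-join} a set $X$ to a disjoint set $Y$ with $|Y|\ge t$, order $Y$ cyclically and give each node of $X$ in turn the next $t$ nodes of $Y$ as neighbors. The resulting degrees in $Y$ differ by at most one.

{\it The graph.} Take levels $U_0,\ldots,U_m$ with $|U_0|=a^2$ and $|U_{j+1}|=\lceil(1+h/a)|U_j|\rceil\le\gamma|U_j|$, and let $U$ be their union. Let $Z$ be an $a$-regular graph on $2(a+h)|U|$ further nodes with $i(Z)\ge a/4$. For fixed $a\ge12$, such graphs exist for every large even order \cite{Bollobas}. Add edges as follows.
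\begin{itemize}
\item {\it Short edges.} We $(a+h)$-join $U_j$ to $U_{j+1}$ for each $j<m$, and $U_m$ to $Z$. Each node of $U_{j+1}$ then has $a-1$ or $a$ neighbors in $U_j$, and each node of $Z$ has at most one neighb outside $Z$.
\item {\it Long edges.} Call $j$ a {\it receiving} level if $b$ divides $j$ and $\ell+b\le j\le m$. For each such $j$, we $F$-join $U_{j-\ell-b+1}\cup\cdots\cup U_{j-\ell}$ to $U_j$. Every node sends at most $F$ long edges to later levels. Every node in a receiving level receives between $bF\gamma^{-\ell-b}-1$ and $bF$ long edges.
\end{itemize}
The bounds on $d_{max}$ and $N$ follow.

{\it Expansion and robustness.} Orient the short edges toward $Z$. Out-degree minus in-degree is at least $h$ on $U$ and at least $-1$ on $Z$. Summing over a set $S$ shows that $\partial S$ contains at least $h|S\cap U|-|S\cap Z|$ short edges. If $|S|\le N/2$, then $|S\cap Z|\le\frac23|Z|$, so $\partial S$ also contains at least $\frac a8|S\cap Z|\ge(h+1)|S\cap Z|$ edges of $Z$. Hence $i(G)\ge h$.

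Now let $S$ be a nonempty set that is not $\lfloor a/4\rfloor$-reachable. Each node of $S\cap U$ has a short out-neighbor in $S$, so $S$ meets $Z$. Since $i(Z)\ge a/4$, the set $S$ must contain more than half of $Z$. Any two such sets intersect, which proves robustness.

{\it The trajectory.} Let $\cA=\emptyset$, and write \eqref{eqn:dyn} as $\dot x=\Phi(x)$. Put $\sigma=\frac{a-F-1}{a+h}$ and $s_0=1$. Let $s_j=\Lambda\sigma s_{j-1}$ if $j$ is receiving, and $s_j=\sigma s_{j-1}$ otherwise. Since $\zeta=\sigma\Lambda^{1/b}$, counting receiving levels gives $s_{j-t}\ge\Lambda^{-1}\zeta^{-t}s_j$ for $0\le t\le j$, and $s_m\ge c\,\zeta^m$ with $c>0$ independent of $m$. Define $f=s_j+\cdots+s_m$ on $U_j$ and $f=0$ on $Z$.

Consider $v\in U_j$. Its negative differences $f_u-f_v$ consist of $a+h$ copies of $-s_j$ and at most $F$ others. After trimming, they sum to at least $-(a+h)s_j$. If $j\ge1$, at least $a-1-F$ copies of the positive difference $s_{j-1}$ survive trimming. Thus $\Phi_v(f)\ge0$ if $j\ge1$ is not receiving. If $j$ is receiving, then at least $P=bF\gamma^{-\ell-b}-F-1$ incoming long edges also survive, each with difference at least $s_{j-1}+\cdots+s_{j-\ell}$. By \eqref{eqn:funnel}, $P>0$ and
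$$
\Phi_v(f)\ge\frac{s_j}{\Lambda}\Big[-(a+h)(\Lambda-1)+P\sum_{t=1}^\ell\zeta^{-t}\Big]\ge0.
$$
On $U_0$ we have $\Phi_v(f)\ge-(a+h)\ge-\alpha f_v$, where $\alpha=(a+h)/s_m$. On $Z$ we have $\Phi_v(x)=0$ whenever $x$ vanishes on $Z$, because the single outside value is discarded.

Therefore $\Phi(f)\ge-\alpha f$, and by homogeneity $e^{-\alpha t}f$ is a subsolution. The map $\Phi$ is Lipschitz, and $\Phi_v$ is nondecreasing in $x_u$ for $u\ne v$. For such systems, a subsolution stays below the solution with the same initial value (the Kamke comparison theorem \cite{Walter}). Hence the trajectory with $x(0)=f$ satisfies $x(t)\ge e^{-\alpha t}f$, and it vanishes on $Z$ for all time. It follows that $\osc x(t)\ge e^{-\alpha t}\osc x(0)$, with $\alpha\le C\zeta^{-m}$.
\end{IEEEproof}

\section{Proofs of Lemmas \ref{lem:quad} and \ref{lem:split}}\label{app:random}
Degrees and neighbors in this appendix refer to $G_p$, and $A$ is its adjacency matrix. Note that $d\le pN\le2d$, and that $x^T(\mathbb{E}A)x\le p(\sum_vx_v)^2$ for every vector $x$. We use \cite[Theorem 5.2]{LeiRinaldo}: if the edges of an $N$-node graph are independent with probabilities at most $p$, and $pN\ge c_0\ln N$ for a constant $c_0>0$, then a.a.s. $\|A-\mathbb{E}A\|=O(\sqrt{pN})$. Thus a.a.s.
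\begin{equation}\label{eqn:norm}
\|A-\mathbb{E}A\|\le C\sqrt d.
\end{equation}
Treating the low-degree nodes separately follows \cite{HKP}, and the removal process in the second proof follows \cite{AlonKahale}.

\begin{IEEEproof}[Proof of Lemma \ref{lem:quad}]
Let $W_0=\{v:d_v\le d/100\}$ and $W_2=\{v:d_v\ge(1-\epsilon/2)d\}$, and let $W_1$ contain the remaining nodes. By the Chernoff bound, for large $n$ a binomial variable with mean at least $d-2$ is at most $d/100$ with probability at most $e^{-0.9d}$. The expected number of pairs in $W_0$ at distance at most two is therefore at most $N^2(p+Np^2)e^{-1.8d}=O(nd^2e^{-1.8d})=o(1)$. Also $\mathbb{E}[p|W_0|]\le2de^{-0.9d}=o(1)$ and $\mathbb{E}|W_1|=o(N)$. Thus a.a.s. the nodes of $W_0$ are at mutual distance at least three, $p|W_0|=o(1)$, $|W_1|=o(N)$, and \eqref{eqn:norm} holds.

Assume these properties and $\delta\ge1$. Let $Q=\sum_vd_vy_v^2$, and let $y^*$ be $y$ with its entries on $W_0$ set to zero, so that $\|y^*\|^2\le100Q/d$. The left-hand side in the lemma is $Q-y^TAy-2\sum_{uv\in K}|y_uy_v|$. We bound the subtracted terms in four parts.
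\begin{itemize}
\item The edges meeting $W_0$ form disjoint stars with leaves outside $W_0$. By the Cauchy-Schwarz inequality, the sum of $|y_uy_v|$ over them is at most $\sqrt Q\,\|y^*\|=o(Q)$.
\item The other edges contribute $(y^*)^TAy^*$ to $y^TAy$. Since $\sum_vy^*_v=-\sum_{v\in W_0}y_v$, this is at most $C\sqrt d\,\|y^*\|^2+p|W_0|Q=o(Q)$.
\item By \eqref{eqn:norm}, the sum of $|y_uy_v|$ over the edges that meet $W_1$ but not $W_0$ is at most $\big(C\sqrt d+p\sqrt{|W_1|N}\big)\|y^*\|^2=o(Q)$.
\item The sum of $2|y_uy_v|$ over the edges of $K$ inside $W_2$ is at most $F\sum_{v\in W_2}y_v^2$.
\end{itemize}
These estimates are uniform in $y$, $F$ and $K$. The left-hand side is thus at least $(1-o(1))\sum_vd_vy_v^2-F\sum_{v\in W_2}y_v^2$. For large $n$, the coefficient of $y_v^2$ is at least $(1-\epsilon)d-F$ on $W_2$, and at least $(1-\epsilon)\delta$ elsewhere.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:split}]
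Fix a large even integer $m$. Before sampling $G_p$, partition $V$ into $m$ cells, each containing $n/m+O(1)$ nodes of every layer. Call a node {\it regular} if its number of neighbors in each cell is within $d/m^2$ of $d/m$. By the Chernoff bound, a node is irregular with probability $e^{-\Omega(d)}$, and $d_{max}\le10d$ a.a.s. By Markov's inequality, the set $X_0$ of all irregular nodes and their neighbors a.a.s. has size $o(N)$.

Starting from $X=X_0$, repeatedly add to $X$ any node with at least $d/m$ neighbors in $X$. If $X_0$ is empty, nothing is added. Otherwise, suppose that $|X|$ reaches $2|X_0|$. Then $X$ spans at least $d|X|/(2m)$ edges, whereas \eqref{eqn:norm} shows that it spans at most $p|X|^2+C\sqrt d\,|X|=o(d|X|)$ edges. So the process stops with $|X|=o(N)$.

Given $F\le0.6d$, let $j$ be the largest even integer with $j(d/m+d/m^2)\le F$. Then $j\le0.6m$ and $jd/m=F-O(d/m)$. Let $\cA$ be the union of $j$ cells, and let $S^+$ and $S^-$ each be the union of half of the remaining cells, with $X$ removed from all three sets. The sets $S^\pm$ are nonempty. A regular node has at most $F$ neighbors in $\cA$ and an irregular node has none, so $\cA$ is $F$-local. Every node of $S^\pm$ is regular and has fewer than $d/m$ neighbors in $X$. It therefore has $F-O(d/m)$ neighbors in $\cA$ and $\frac{d-F}2+O(d/m)$ neighbors in $S^\mp$. The implied constants are absolute, so it suffices to take $m$ large in terms of $\xi$.
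\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Olfati} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' {\it IEEE Trans. Autom. Control}, vol. 49, no. 9, pp. 1520--1533, 2004.

\bibitem{LeBlanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' {\it IEEE J. Sel. Areas Commun.}, vol. 31, no. 4, pp. 766--781, 2013.

\bibitem{LeBlancCT} H. J. LeBlanc and X. Koutsoukos, ``Resilient first-order consensus and weakly stable, higher order synchronization of continuous-time networked multiagent systems,'' {\it IEEE Trans. Control Netw. Syst.}, vol. 5, no. 3, pp. 1219--1231, 2018.

\bibitem{VTL} N. H. Vaidya, L. Tseng, and G. Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' in {\it Proc. ACM Symp. Principles of Distributed Computing}, 2012, pp. 365--374.

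\bibitem{Dolev} D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, ``Reaching approximate agreement in the presence of faults,'' {\it J. ACM}, vol. 33, no. 3, pp. 499--516, 1986.

\bibitem{VaidyaMatrix} N. H. Vaidya, ``Matrix representation of iterative approximate Byzantine consensus in directed graphs,'' arXiv:1203.1888, 2012.

\bibitem{MPS} E. Moradi Shahrivar, M. Pirani, and S. Sundaram, ``Robustness and algebraic connectivity of random interdependent networks,'' arXiv:1508.03650, 2015.

\bibitem{Saulnier} K. Saulnier, D. Salda\~na, A. Prorok, G. J. Pappas, and V. Kumar, ``Resilient flocking for mobile robot teams,'' {\it IEEE Robot. Autom. Lett.}, vol. 2, no. 2, pp. 1039--1046, 2017.

\bibitem{Mohar} B. Mohar, ``Isoperimetric numbers of graphs,'' {\it J. Combin. Theory Ser. B}, vol. 47, no. 3, pp. 274--291, 1989.

\bibitem{He} L. He, S. P. Karimireddy, and M. Jaggi, ``Byzantine-robust decentralized learning via ClippedGossip,'' arXiv:2202.01545, 2022.

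\bibitem{Gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``Unified breakdown analysis for Byzantine robust gossip,'' arXiv:2410.10418, 2024.

\bibitem{Azar} Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, ``Biased random walks,'' {\it Combinatorica}, vol. 16, no. 1, pp. 1--18, 1996.

\bibitem{ZFS} H. Zhang, E. Fata, and S. Sundaram, ``A notion of robustness in complex networks,'' {\it IEEE Trans. Control Netw. Syst.}, vol. 2, no. 3, pp. 310--320, 2015.

\bibitem{LS} L. Lov\'asz and M. Simonovits, ``Random walks in a convex body and an improved volume algorithm,'' {\it Random Structures Algorithms}, vol. 4, no. 4, pp. 359--412, 1993.

\bibitem{DSC} P. Diaconis and L. Saloff-Coste, ``Logarithmic Sobolev inequalities for finite Markov chains,'' {\it Ann. Appl. Probab.}, vol. 6, no. 3, pp. 695--750, 1996.

\bibitem{Bollobas} B. Bollob\'as, ``The isoperimetric number of random regular graphs,'' {\it European J. Combin.}, vol. 9, no. 3, pp. 241--244, 1988.

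\bibitem{Walter} W. Walter, {\it Ordinary Differential Equations}. Springer, 1998.

\bibitem{LeiRinaldo} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' {\it Ann. Statist.}, vol. 43, no. 1, pp. 215--237, 2015.

\bibitem{HKP} C. Hoffman, M. Kahle, and E. Paquette, ``Spectral gaps of random graphs and applications,'' {\it Int. Math. Res. Not.}, vol. 2021, no. 11, pp. 8353--8404, 2021.

\bibitem{AlonKahale} N. Alon and N. Kahale, ``A spectral technique for coloring random 3-colorable graphs,'' {\it SIAM J. Comput.}, vol. 26, no. 6, pp. 1733--1748, 1997.

\end{thebibliography}

\end{document}
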